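# Generalized Complementarity Problem without Pseudomonotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karamardian's existence theorem for the generalized complementarity problem requires a coercivity inequality outside a compact set. The theorem is extended so that this set need only be compact in an auxiliary topology, such as the weak one. The map must be bounded on that set, continuous on certain compact sets, and subject to a weakening of Brezis pseudomonotonicity which involves the distance to the cone. In a reflexive Banach space, it follows that the problem is solvable for every bounded coercive map of type (M), and so for every coercive, weakly sequentially continuous map, if the complementary pairs of the cone form a weakly sequentially closed set. This condition on the cone is also necessary whenever the cone carries at least one coercive, weakly sequentially continuous map, as happens in Hilbert spaces and in closed subspaces of $L^q(0,1)$, $1<q<\infty$.

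## 1. Introduction

Optimality conditions, equilibrium models, and obstacle problems all lead to the following question. Given a convex cone $K$, its polar $K^*$, and a map $F$ on $K$, is there a point $x$ with

$$x\in K,\qquad F(x)\in K^*,\qquad \langle x,F(x)\rangle=0\,? \tag{1}$$

This is the *generalized complementarity problem* (GCP). Karamardian (Ref. 1, Theorem 3.1) solved it for closed convex cones in locally convex spaces under two hypotheses. The first is that $\langle u,F(v)\rangle$ is jointly continuous on $K\times K$. The second is that

$$\text{for each } x\in K\setminus D \text{ there is } z\in Z \text{ with } \langle x-z,F(x)\rangle>0, \tag{2}$$

where $D=Z$ is a nonempty compact convex subset of $K$. In a reflexive Banach space, the usual coercivity estimates give (2) with $Z=\{0\}$ and a set $D$ which is only weakly compact. One must then use the weak topology, in which joint continuity is very restrictive.

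Later authors relaxed the first hypothesis. Allen (Ref. 2) and Fan (Ref. 3) need only the lower semicontinuity of the functions $x\mapsto\langle x-u,F(x)\rangle$. Pseudomonotonicity in the sense of Brezis also suffices (Refs. 4–6), and is strictly weaker (Ref. 7). For equations, that is, when $K$ is the whole space, still less is needed: weak-to-weak continuity (Ref. 8), or Brezis's condition (M) (Ref. 4). These last results do not extend to arbitrary constraints. Frasca and Villani (Ref. 9) gave a continuous affine map whose variational inequality on a Hilbert ball has no solution. Ricceri (Refs. 10–11) proved existence for maps continuous into the weak* topology, but his theorem requires a nonempty relative interior in the same topology in which $D$ is compact.

In this paper, we show that the geometry of the cone can replace pseudomonotonicity. Theorem 3.1 contains Karamardian's theorem. It also yields, for bounded coercive maps, Brezis's theorems on pseudomonotone maps over cones and on equations of type (M). Its main new consequence is that, in a reflexive space, condition (M) suffices for such maps on every cone whose complementary pairs form a weakly sequentially closed set (Theorem 4.2). In Hilbert spaces and closed subspaces of $L^q(0,1)$, $1<q<\infty$, it suffices on no other closed convex cone (Theorem 4.4).

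We do not recover the semicontinuity theorems of Refs. 2–3 in full, since they permit $Z$ to be merely weakly compact. Example 5.3 shows that this cannot be permitted for our larger class of maps.

## 2. Generalized Complementarity Problem

Let $X$ be a real Hausdorff topological vector space, $Y$ a real vector space, and $\langle\cdot,\cdot\rangle$ a bilinear form on $X\times Y$. Let $K\subset X$ be a convex cone containing $0$, let $F:K\to Y$, and put

$$V=K-K,\qquad K^*=\{y\in Y\mid \langle u,y\rangle\ge0\ \text{ for all } u\in K\}.$$

As in Lemma 3.1 of Ref. 1, a point $x\in K$ solves (1) if, and only if,

$$\langle x-u,F(x)\rangle\le0\qquad\text{for all } u\in K. \tag{3}$$

For the sufficiency, take $u=0$ and $u=x+k$ with $k\in K$.

Let $D\subset K$ carry an *auxiliary topology* in which it is compact. Convergence in this topology is written $x_\alpha\rightharpoonup x$. All other topological terms refer to the given topology of $X$.

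**Definition 2.1.** A seminorm $p$ on $V$ *dominates $F$ on $D$* if $p$ is bounded on $D$ and $|\langle w,F(x)\rangle|\le p(w)$ for all $w\in V$ and $x\in D$.

Given such a seminorm, let

$$\delta(w)=\inf_{k\in K}p(w-k),\qquad w\in V.$$

The function $\delta$ is sublinear, vanishes on $K$, and satisfies $0\le\delta\le p$.

**Definition 2.2.** The map $F$ is *of type $(M_K)$ on $D$*, relative to $p$, if the following holds. Whenever a net $x_\alpha\rightharpoonup x$ in $D$ satisfies $\limsup\langle x_\alpha-x,F(x_\alpha)\rangle\le0$, we have, for every $u\in K$,

$$\langle x-u,F(x)\rangle\le\limsup\Big[\langle x-u,F(x_\alpha)\rangle+\max\big\{\langle x_\alpha-x,F(x_\alpha)\rangle,\,-\delta(x_\alpha-x)\big\}\Big]. \tag{4}$$

If the second entry of the maximum is deleted, the bracket becomes $\langle x_\alpha-u,F(x_\alpha)\rangle$, and we obtain Brezis's pseudomonotonicity. The second entry can only increase the right side. In particular, (4) holds when $\delta(x_\alpha-x)\to0$ and $F(x_\alpha)\to F(x)$ pointwise on $K$, whatever the behavior of $\langle x_\alpha,F(x_\alpha)\rangle$.

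## 3. An Existence Theorem for the GCP

We use two classical facts, from Refs. 12 and 13 respectively.

**Lemma 3.1 (Fan).** Let $Q$ be a nonempty compact convex set in a Hausdorff topological vector space. Let $\varphi:Q\times Q\to\mathbb R$ be continuous, concave in its second variable, and zero on the diagonal. Then some $\bar\xi\in Q$ satisfies $\varphi(\bar\xi,\xi)\le0$ for all $\xi\in Q$.

**Lemma 3.2 (Mazur–Orlicz).** Let $\sigma$ be a sublinear functional on a real vector space, and let $E$ be a nonempty convex subset. Then there is a linear functional $l\le\sigma$ with $\inf_E l=\inf_E\sigma$.

Our hypotheses are as follows.

- **(H1)** Condition (2) holds for a nonempty compact convex set $Z\subset K$.
- **(H2)** The seminorm $p$ dominates $F$ on $D$.
- **(H3)** For each finite $S\subset K$, the functions $(u,v)\mapsto\langle u,F(v)\rangle$ and $(u,v)\mapsto p(u-v)$ are continuous on $A\times A$, where $A$ is the compact set $\operatorname{conv}(Z\cup S)$.

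The usual method solves (3) on a compact part of $K$, which gives no information on the sign of $F(x)$ elsewhere in $K$. The next lemma produces, together with an approximate solution, a functional which is nonnegative on the *whole* cone. To obtain it, we add a second variable which may leave $K$, and tie it to the first by an exact penalty. A similar free variable appears in Robinson's normal map (Ref. 14).

**Lemma 3.3.** Assume (H1)–(H3). For each finite $S\subset K$ and each $\varepsilon\in(0,1]$, there are $x\in D$ and a linear functional $y$ on $V$ such that

$$\langle x-u,F(x)\rangle\le0\quad\text{and}\quad|\langle u,F(x)\rangle-y(u)|\le\varepsilon\qquad\text{for all }u\in S, \tag{5}$$

$$y\ge-\delta\ \text{ on } V,\qquad y(x)\le\varepsilon. \tag{6}$$

In particular, $y\ge0$ on $K$ and $|y|\le p$.

**Proof.** Let $c\ge0$ bound $p$ on $D$, and put

$$\lambda=(c+1)/\varepsilon,\qquad B=\operatorname{conv}(Z\cup\{0\}\cup\lambda S),\qquad E=B-B.$$

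Then $S\subset B$ and $B\cup(-B)\subset E$. By (H3), the compact set $B$ is totally bounded for $p$, and hence so is $E$. Choose an $\varepsilon/3$-net $e_1,\dots,e_s$ of $E$, and points $k_j\in K$ with $p(k_j-e_j)\le\delta(e_j)+\varepsilon/3$. For $A=\operatorname{conv}(B\cup\{k_1,\dots,k_s\})$, we have

$$\inf_{u\in A}p(u-e)\le\delta(e)+\varepsilon\qquad\text{for all }e\in E. \tag{7}$$

Let $Q=A\times B\times B$. For $\xi=(u,a,b)\in Q$ and $v\in A$, define

$$\psi(\xi,v)=\max\big\{\langle u,F(v)\rangle,\ \langle a-b,F(v)\rangle+p(u-a+b)\big\}.$$

This function is convex in $\xi$, and it is jointly continuous by (H3). Apply Lemma 3.1 to $\varphi(\xi,\xi')=\psi(\xi,u)-\psi(\xi',u)$, where $u$ is the first component of $\xi$. We obtain $x\in A$ and $d\in E$ such that, with $f=\langle\cdot,F(x)\rangle$,

$$m:=\max\{f(x),\,f(d)+p(x-d)\}\le\max\{f(u),\,f(e)+p(u-e)\} \tag{8}$$

for all $u\in A$ and $e\in E$.

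Taking $u=e\in B$ gives $f(x)\le f(u)$ for all $u\in B$. This proves the first part of (5). Since $Z\subset B$, it also shows, by (2), that $x\in D$.

Consequently $|f|\le p$, and each maximum in (8) equals its second entry. Thus

$$m=f(d)+p(x-d)\ge f(x)\ge-c,$$

and (7)–(8) give $f(e)+\delta(e)\ge m-\varepsilon$ on $E$. Apply Lemma 3.2 to $\sigma=f+\delta$ on $V$, and set $y=f-l$. Then $y\ge-\delta$, so that $|y|\le p$, and

$$f(e)-y(e)\ge m-\varepsilon\qquad\text{for all }e\in E. \tag{9}$$

For $e=d$, this reads $y(d)+p(x-d)\le\varepsilon$. Hence $y(x)\le\varepsilon$. For $e=\pm\lambda u$ with $u\in S$, it gives $\pm\lambda(f(u)-y(u))\ge-c-1$, which is the second part of (5). ∎

We come to the main result.

**Theorem 3.1.** The GCP has a solution in $D$ if (H1)–(H3) hold and $F$ is of type $(M_K)$ on $D$.

**Proof.** Direct the pairs $\alpha=(S,\varepsilon)$ by increasing $S$ and decreasing $\varepsilon$. Let $x_\alpha,y_\alpha$ be given by Lemma 3.3, and pass to a subnet with $x_\alpha\rightharpoonup x\in D$.

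Fix $u\in K$. Eventually $S$ contains both $u$ and $x$, and then (5) gives

$$\langle x_\alpha-x,F(x_\alpha)\rangle\le0,\qquad\langle x_\alpha-u,F(x_\alpha)\rangle\le0. \tag{10}$$

For the same indices, (5) and (6) give

$$\langle x-u,F(x_\alpha)\rangle-\delta(x_\alpha-x)\le y_\alpha(x-u)+2\varepsilon+y_\alpha(x_\alpha-x)=y_\alpha(x_\alpha)-y_\alpha(u)+2\varepsilon\le3\varepsilon. \tag{11}$$

The first inequality in (10) allows us to use (4). The second, together with (11), shows that the right side of (4) is nonpositive. Hence $x$ satisfies (3). ∎

**Corollary 3.1 (Karamardian).** The GCP has a solution if $\langle u,F(v)\rangle$ is continuous on $K\times K$ and (2) holds with $D=Z$ nonempty, compact, and convex.

**Proof.** Give $D$ the topology of $X$, and put $p(w)=\max_{x\in D}|\langle w,F(x)\rangle|$. Then $p(u-v)$ is continuous on $K\times K$, being the maximum of a jointly continuous function over a compact set. This gives (H2) and (H3). If $x_\alpha\to x$ in $D$, then $\langle x_\alpha-u,F(x_\alpha)\rangle\to\langle x-u,F(x)\rangle$, which implies (4). ∎

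## 4. Reflexive Case

From now on, $X$ is a reflexive Banach space, $Y=X^*$, the cone $K$ is closed, and $\rightharpoonup$ denotes weak convergence. Hilbert spaces are identified with their duals.

**Definition 4.1.** A map $F:K\to X^*$ is *bounded* if it maps bounded sets to bounded sets. It is *coercive* if $\langle x,F(x)\rangle/\|x\|\to\infty$ as $\|x\|\to\infty$ in $K$. With sequences taken in $K$, it is

- *demicontinuous* if $x_n\to x$ implies $F(x_n)\rightharpoonup F(x)$;
- *weakly continuous* if $x_n\rightharpoonup x$ implies $F(x_n)\rightharpoonup F(x)$;
- *pseudomonotone* if $x_n\rightharpoonup x$ and $\limsup\langle x_n-x,F(x_n)\rangle\le0$ imply $\langle x-u,F(x)\rangle\le\liminf\langle x_n-u,F(x_n)\rangle$ for all $u\in K$;
- *of type (M)* if $x_n\rightharpoonup x$, $F(x_n)\rightharpoonup y$, and $\limsup\langle x_n-x,F(x_n)\rangle\le0$ imply $y=F(x)$.

By weak sequential compactness, weakly continuous maps are bounded and of type (M), and bounded maps of type (M) are demicontinuous. The standard existence results, which go back to Ref. 4, may be stated as follows.

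**Theorem 4.1 (Brezis).** The GCP for a bounded coercive map $F$ has a solution if (i) $F$ is demicontinuous and pseudomonotone, or (ii) $F$ is of type (M) and $K=X$.

We shall replace the requirement $K=X$ by the following one.

**Definition 4.2.** The cone $K$ is a *Fatou cone* if $\langle x,y\rangle\le\liminf\langle x_n,y_n\rangle$ whenever $x_n\rightharpoonup x$ in $K$ and $y_n\rightharpoonup y$ in $K^*$.

A pair $(x,y)\in K\times K^*$ is called *complementary* if $\langle x,y\rangle=0$. In Sobolev spaces, Bucur (Ref. 15) related semicontinuity of the pairing to convergence of obstacles, and the equivalence of (a) and (b) below is of the same nature. For complementary pairs in those spaces, see Ref. 16. That property (d) can fail was observed by Zarantonello (Ref. 17).

**Lemma 4.1.** The following are equivalent:

- (a) $K$ is a Fatou cone;
- (b) $\operatorname{dist}(x_n-x,K)\to0$ whenever $x_n\rightharpoonup x$ in $K$;
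- (c) the set of complementary pairs is weakly sequentially closed.

In a Hilbert space, they are also equivalent to:

- (d) the metric projection $P_K$ is weakly sequentially continuous.

**Proof.** Assume (a), and let $x_n\rightharpoonup x$ in $K$. By the Hahn–Banach theorem, there are $y_n\in K^*$ with $\|y_n\|\le1$ and $\operatorname{dist}(x_n-x,K)=\langle x-x_n,y_n\rangle$. By (a), this quantity tends to $0$ along every subsequence on which $y_n$ converges weakly. Hence (b) holds.

Assume (b), and let complementary pairs $(x_n,y_n)$ converge weakly to $(x,y)$. Then $(x,y)\in K\times K^*$, and

$$0\le\langle x,y_n\rangle=\langle x-x_n,y_n\rangle\le\|y_n\|\operatorname{dist}(x_n-x,K)\to0.$$

Hence (c) holds.

Now suppose that (a) fails. After passing to a subsequence and rescaling, we have a bounded sequence $x_n\in K$ and a sequence $y_n\rightharpoonup b$ in $K^*$ with $\langle x_n,b\rangle=1$ and $\langle x_n,y_n\rangle\le\theta<1$. Put

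$$m_{n,k}=\min\{\langle u,y_n\rangle+2^{-k}\|u\|\ \mid\ u\in K,\ \langle u,b\rangle=1\}.$$

The minimum exists by reflexivity, and $0\le m_{n,k}\le\theta+2^{-k}\sup_i\|x_i\|$. Passing to a diagonal subsequence, assume that $m_{n,k}\to m_k$ for each $k$. The sequence $m_k$ is nonincreasing, with limit in $[0,\theta]$. We may therefore fix $k$ with

$$m_k+2(m_k-m_{k+1})<1. \tag{12}$$

Let $\varepsilon=2^{-k}$, and let $u_n$ attain $m_{n,k}$. Using $u_n$ as a competitor for $m_{n,k+1}$, we get $\varepsilon\|u_n\|\le2(m_{n,k}-m_{n,k+1})$.

The sublinear functional $u\mapsto\langle u,y_n-m_{n,k}b\rangle+\varepsilon\|u\|$ is nonnegative on $K$ and vanishes at $u_n$. Lemma 3.2, with $E=K$, gives $j_n\in X^*$ with $\|j_n\|\le1$ such that $u_n$ and $y_n-m_{n,k}b+\varepsilon j_n$ are complementary. Along a subsequence, $u_n\rightharpoonup u$ and $j_n\rightharpoonup j$. By (12), the limit pair satisfies

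$$\langle u,(1-m_k)b+\varepsilon j\rangle\ge1-m_k-\varepsilon\|u\|>0.$$

Thus (c) fails.

Finally, in a Hilbert space, $(x,y)$ is complementary exactly when $x=P_K(x-y)$. Hence (d) implies (c). Conversely, assume (c) and let $w_n\rightharpoonup w$. For each weak subsequential limit $x$ of the bounded sequence $P_Kw_n$, the pair $(x,x-w)$ is complementary. Therefore $x=P_Kw$. ∎

**Theorem 4.2.** Let $F$ be bounded. Assume either that (2) holds with $D$ bounded and $Z\subset K$ nonempty, convex, and norm compact, or that, for some $R>0$,

$$\langle x,F(x)\rangle\ge0\qquad\text{for all }x\in K\text{ with }\|x\|=R. \tag{13}$$

Then the GCP has a solution in each of the following cases:

- (i) $F$ is demicontinuous and pseudomonotone;
- (ii) $F$ is of type (M), and $K$ is a Fatou cone;
- (iii) $F$ is of type (M), and $\limsup\langle x_n-x,F(x_n)\rangle\ge0$ for every sequence $x_n\rightharpoonup x$ in $K$ with $\inf_n\operatorname{dist}(x_n-x,K)>0$.

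**Proof.** Assume (2) first. Enlarge $D$ to $\{x\in K\mid\|x\|\le R\}$, and give it the weak topology. Let $p=M\|\cdot\|$, where $M>0$ bounds $\|F\|$ on $D$. Since $F$ is demicontinuous in all three cases, (H1)–(H3) hold.

It suffices to check Definition 2.2 for sequences. Indeed, suppose that a net violates it for some $x$ and $u$, and write the bracket in (4) as $\beta(x_\alpha)$. For some $\eta>0$, the point $(x,0)$ then lies in the weak closure of the bounded set

$$\big\{\big(v,\langle v-x,F(v)\rangle^+\big)\ \big|\ v\in D,\ \beta(v)\le\langle x-u,F(x)\rangle-\eta\big\}\subset X\times\mathbb R.$$

In a reflexive space, every point in the weak closure of a bounded set is the weak limit of a sequence from that set. Such a sequence also violates the definition.

For sequences, (4) is immediate in case (i). By Lemma 4.1, case (ii) is contained in case (iii). In case (iii), let $x_n\rightharpoonup x$ and $\limsup\langle x_n-x,F(x_n)\rangle\le0$. Pass to a subsequence with

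$$F(x_n)\rightharpoonup y,\qquad\langle x_n-x,F(x_n)\rangle\to\mu\le0,\qquad\delta(x_n-x)\to\nu\ge0.$$

Condition (M) gives $y=F(x)$, and (iii) gives $\max\{\mu,-\nu\}=0$. Along this subsequence the bracket in (4) tends to $\langle x-u,F(x)\rangle$. Thus (4) holds, and Theorem 3.1 gives a solution in $D$.

Under (13), use a partition of unity to choose a continuous map $j:K\setminus\{0\}\to X^*$ with $\langle x,j(x)\rangle>0$. For $\|x\|>R$, replace $F(x)$ by

$$F(Rx/\|x\|)+(\|x\|-R)j(x).$$

The new map is demicontinuous, agrees with $F$ on $D=\{x\in K\mid\|x\|\le R\}$, and satisfies (2) with $Z=\{0\}$. Since (H2) and (4) involve only values on $D$, the preceding argument again gives a solution in $D$. ∎

We turn to the converse. If $K$ is not a Fatou cone, a bounded perturbation destroys solvability for any weakly continuous coercive map.

**Theorem 4.3.** Suppose that $K$ is not a Fatou cone, and let $G:K\to X^*$ be weakly continuous and coercive. Then there is a map $H:K\to X^*$ such that

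- (i) $H$ is norm continuous and weakly continuous, and has bounded range;
- (ii) $H(x)-H(0)\in K^*$ for all $x\in K$;
- (iii) the GCP for the coercive map $G+H$ has no solution.

**Proof.** By Lemma 4.1, after rescaling, there are complementary pairs $(x_n,y_n)\rightharpoonup(a,b)$ with $\langle a,b\rangle=1$. Discarding finitely many terms, assume that $7/8<\langle x_n,b\rangle<9/8$ and $\langle a,y_n\rangle<9/8$. Choosing a subsequence inductively, we may also arrange that

$$\langle x_n,y_{n+1}\rangle<9/8,\qquad\langle x_{n+1},y_n\rangle<9/8.$$

Put $w_n=x_n+x_{n+1}\in K$ and $W=\sup\|w_n\|$. Then

$$\langle w_n,y-\tfrac34b\rangle\le\tfrac98-\tfrac{21}{16}=-\tfrac3{16}\qquad\text{for all }y\in\operatorname{conv}\{0,y_n,y_{n+1}\}. \tag{14}$$

Define $\gamma:[0,\infty)\to K^*$ by

$$\gamma(0)=0,\qquad\gamma(1-2^{-n})=y_n\quad(n\ge1),\qquad\gamma(t)=b\quad(t\ge1),$$

with affine interpolation on the remaining intervals. This curve is bounded, weakly continuous, and norm continuous at each $t\ne1$. For $v\in K$, write $t=\langle v,b\rangle$ and set

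$$\omega(v)=\gamma(t)-b,\qquad\chi(v)=\min\{1,\ 2(1-t)^++16|\langle v,\omega(v)\rangle|\},\qquad h(v)=\tfrac14b+\chi(v)\omega(v).$$

The map $h$ has bounded range, $h(0)=-\frac34b$, and

$$h(v)-h(0)=(1-\chi(v))b+\chi(v)\gamma(t)\in K^*.$$

To check continuity, let $v_k\rightharpoonup v$. If $t\ne1$, then $\omega(v_k)\to\omega(v)$ in norm, so $\chi(v_k)\to\chi(v)$ and $h(v_k)\to h(v)$ in norm. If $t=1$, then $\omega(v_k)\rightharpoonup0$, so $h(v_k)\rightharpoonup b/4=h(v)$. If, in addition, $v_k\to v$ in norm, then $\chi(v_k)\to0$, and $h(v_k)\to h(v)$ in norm.

Every $v\in K$ satisfies one of the following:

$$\langle v,h(v)\rangle\ge\tfrac1{16}, \tag{15}$$

$$\langle v,h(v)\rangle\ge-1\quad\text{and}\quad\langle w_n,h(v)\rangle\le-\tfrac3{16}\ \text{ for some }n. \tag{16}$$

Indeed, if $t\ge1$, then $h(v)=b/4$, and (15) holds. If $t<1$ and $\chi(v)<1$, then $t>1/2$ and $|\langle v,\omega(v)\rangle|<1/16$, and (15) holds again. If $t<1$ and $\chi(v)=1$, then $h(v)=\gamma(t)-\frac34b$, and (16) follows from $\gamma(t)\in K^*$ and (14).

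Since $G$ is bounded and coercive, there is $C_0\ge0$ with $\langle x,G(x)\rangle\ge-C_0$ on $K$. Put $C=16(C_0+1)$. The set $\{x\in K\mid\langle x,G(x)\rangle\le C\}$ is bounded, so $\|G\|\le C_1$ on it for some $C_1$. Choose $\Lambda>0$ with $3\Lambda C/16>C_1W$, and define

$$H(x)=\Lambda C\,h(\Lambda x).$$

Then (i) and (ii) hold.

Suppose that $x$ solves the GCP for $G+H$, and put $v=\Lambda x$. Complementarity gives

$$\langle x,G(x)\rangle=-C\langle v,h(v)\rangle.$$

Under (15), the right side is at most $-C_0-1$, which is impossible. Under (16), it is at most $C$, so that $\|G(x)\|\le C_1$. But then

$$\langle w_n,G(x)+H(x)\rangle\le C_1W-3\Lambda C/16<0,$$

contrary to $G(x)+H(x)\in K^*$. ∎

In a Hilbert space, $G$ may be the identity. In $L^q$, a standard martingale device supplies a substitute.

**Lemma 4.2.** If $X$ is isomorphic to a closed subspace of $L^q(0,1)$, $1<q<\infty$, there is a weakly continuous coercive map $G:X\to X^*$.

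**Proof.** It suffices to treat $X=L^q(0,1)$, since for an isomorphic embedding $T$ we may then use $T^*GT$. Let $h_0,h_1,\dots$ be the Haar system in its usual order, normalized so that $|h_i|$ is the indicator of an interval $I_i$. For $x=\sum a_ih_i$, put

$$S_{-1}=0,\qquad S_i=\Big(\sum_{j\le i}a_j^2h_j^2\Big)^{1/2},\qquad S=\sup_iS_i.$$

By Paley's theorem (Ref. 18), a Haar series converges in $L^q$ exactly when its square function $S$ lies in $L^q$, and then $\|S\|_q$ is equivalent to $\|x\|_q$.

The function $S_i$ has a constant value $s_i$ on $I_i$. Define $G(x)=\sum s_i^{q-2}a_ih_i$, omitting terms with $s_i=0$. For $\beta>0$ and $0\le\rho<1$, the ratio $(1-\rho^2)/(1-\rho^\beta)$ lies between $1$ and $2/\beta$. By telescoping,

$$\sum_iS_i^{\beta-2}(S_i^2-S_{i-1}^2)\quad\text{lies between}\quad S^\beta\ \text{ and }\ (2/\beta)S^\beta.$$

With $\beta=2q-2$, this bounds the square function of $G(x)$ by a multiple of $S^{q-1}$. Hence $\|G(x)\|_{q'}\le C\|x\|_q^{q-1}$, where $q'=q/(q-1)$. With $\beta=q$, integration gives $\langle x,G(x)\rangle\ge c\|x\|_q^q$ for some $c>0$. Finally, the $i$th coefficient of $G(x)$ is a continuous function of $a_0,\dots,a_i$, since its modulus is at most $s_i^{q-1}$. As $G$ is bounded, it is weakly continuous. ∎

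Following Ref. 1, call $F$ *strongly $K$-copositive* if $\langle x,F(x)-F(0)\rangle\ge k\|x\|^2$ on $K$ for some $k>0$. Such maps are coercive.

**Theorem 4.4.** Suppose that there is at least one weakly continuous coercive map from $K$ into $X^*$. This is so if $X$ is a Hilbert space or is isomorphic to a closed subspace of $L^q(0,1)$, $1<q<\infty$. Then the following are equivalent:

- (a) $K$ is a Fatou cone;
- (b) the GCP has a solution for every bounded coercive map of type (M);
- (c) the GCP has a solution for every weakly continuous coercive map.

In a Hilbert space, they are also equivalent to:

- (d) the GCP has a solution for every strongly $K$-copositive map which is both norm continuous and weakly continuous.

**Proof.** Theorem 4.2 shows that (a) implies (b). Clearly (b) implies (c), and (c) implies (d). If (a) fails, then (c) fails by Theorem 4.3. In a Hilbert space, take $G$ in that theorem to be the identity. Its assertion (ii) makes $G+H$ strongly $K$-copositive with $k=1$, so (d) fails as well. ∎

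Every closed convex cone of finite dimension is a Fatou cone. Thus the equivalence of (a) and (d) contains Theorem 4.3 of Ref. 1, and identifies the cones in Hilbert space on which that theorem remains true for weakly continuous maps.

## 5. Special Cones

**Example 5.1.** By Lemma 4.1(b), closed subspaces and locally compact closed convex cones are Fatou cones. So is an $\ell^q$-sum, $1<q<\infty$, of a sequence of finite-dimensional closed convex cones. Indeed, if $P_k$ is the projection on the first $k$ summands and $x_n\rightharpoonup x$ in $K$, then $x_n-P_kx_n\in K$, whence

$$\limsup_n\operatorname{dist}(x_n-x,K)\le\|x-P_kx\|\qquad\text{for every }k.$$

By symmetry, the polar of a Fatou cone is a Fatou cone.

The nonnegative cone of $L^q(0,1)$ is not a Fatou cone: consider the pairs $(1+r_n,1-r_n)$, where $r_n$ are the Rademacher functions. Nor is the Lorentz cone in $\mathbb R\times\ell^2$: consider the pairs $((1,e_n),(1,-e_n))$.

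For the obstacle problem, the answer depends on the dimension. The negative half of the next proof uses the perforation construction of Cioranescu and Murat (Ref. 19).

**Corollary 5.1.** Let $\Omega\subset\mathbb R^N$ be nonempty, bounded, and open, let $1<q<\infty$, and let $K$ be the nonnegative cone of $W_0^{1,q}(\Omega)$. The GCP has a solution for every bounded coercive map of type (M) if, and only if, $q>N$.

**Proof.** The space embeds isomorphically in $L^q(0,1)$. By Theorem 4.4, we need only decide when Lemma 4.1(b) holds.

Let $q>N$ and $x_n\rightharpoonup x$ in $K$. By compact embedding, $\eta_n=\|x_n-x\|_\infty\to0$. Since $x_n\ge(x-\eta_n)^+$, we have

$$\operatorname{dist}(x_n-x,K)\le\|\min\{x,\eta_n\}\|_{W^{1,q}}\to0.$$

Let $q\le N$. Choose a closed cube $Q\subset\Omega$ and a function $\phi\in K$ equal to $1$ on $Q$. Divide $Q$ into congruent cubes of side $2h$. In each one, consider balls $B_r\subset B_h$ about its center, and the capacity

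$$\kappa(r,h)=\min\Big\{\int|\nabla\psi|^q\ \Big|\ \psi\in W^{1,q}_0(B_h),\ \psi\ge1\text{ on }B_r\Big\}.$$

This is continuous in $r$, and it tends to $0$ with $r$ because $q\le N$. Also, $\kappa(h/2,h)$ is a fixed positive multiple of $h^{N-q}$. For small $h$, we can therefore choose $r<h/2$ with $\kappa(r,h)=h^N$.

Let $e_h$ be the sum of the corresponding minimizers, each of which takes values in $[0,1]$. Then $\|\nabla e_h\|_q$ is independent of $h$, and $\|e_h\|_q=O(h)$ by Poincaré's inequality. Thus $x_h=\phi-e_h$ lies in $K$ and converges weakly to $\phi$. Moreover,

$$\operatorname{dist}(x_h-\phi,K)=\inf\{\|w\|_{W^{1,q}}\mid w\in W_0^{1,q}(\Omega),\ w\ge e_h\}.$$

Take such a $w$, and let $\bar w$ be its mean over one of the balls $B_h$. If $\bar w>1/2$, then $\int_{B_h}|w|^q\ge ch^N$. If $\bar w\le1/2$, take a cutoff $\zeta$ in $B_h$ with $\zeta=1$ on $B_{h/2}$ and $|\nabla\zeta|\le C/h$. Then $2\zeta(w-\bar w)$ is a competitor for $\kappa(r,h)$, and the Poincaré–Wirtinger inequality gives $\int_{B_h}|\nabla w|^q\ge ch^N$. Here $c>0$ depends only on $N$ and $q$. Summing over the cubes bounds $\|w\|_{W^{1,q}}$ below by a positive constant independent of $h$. Hence Lemma 4.1(b) fails. ∎

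The next example shows that Theorem 4.2(ii) covers maps which are neither pseudomonotone nor semicontinuous in the sense of Refs. 2–3 for the weak topology.

**Example 5.2.** Let $K$ be the nonnegative cone of the Hilbert space $X=W_0^{1,2}(0,1)$. Fix an orthonormal basis $(e_i)$ and a vector $f\in X$. For $x=\sum\xi_ie_i$, put

$$F(x)=\sum_i(\xi_1^2+\dots+\xi_i^2-2)\,\xi_ie_i-f.$$

This map is bounded, and each coordinate depends continuously on finitely many $\xi_j$. Hence it is weakly continuous. It is coercive, since

$$\langle x,F(x)\rangle\ge\tfrac12\|x\|^4-2\|x\|^2-\|f\|\,\|x\|.$$

By Corollary 5.1, its GCP has a solution. However, unit vectors $u_n\in K$ with disjoint supports satisfy $u_n\rightharpoonup0$ and $\limsup\langle u_n,F(u_n)\rangle\le-1$. Thus $F$ is not pseudomonotone, and $\langle x,F(x)\rangle$ is not weakly lower semicontinuous.

Finally, the norm compactness of $Z$ in Theorem 4.2(ii) cannot be relaxed to weak compactness.

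**Example 5.3.** Let $K$ be the nonnegative cone of $\ell^2$, which is a Fatou cone. For $x=(\xi_k)\in K$, put $\rho_0=0$, $\rho_k=\xi_1^2+\dots+\xi_k^2$, and $\rho=\|x\|^2$. Define $F(x)=-g$, where

$$g_1=1,\qquad g_k=(e^{\rho_{k-1}}-e^{\rho_{k-2}})^{1/2}\quad(k\ge2).$$

Then $\|g\|^2=e^\rho$, and $F$ is weakly continuous for the same reason as in Example 5.2. Comparison with $\int_0^\rho e^{s/2}\,ds$ gives

$$\sum_k\xi_k^2e^{\rho_{k-1}/2}\le2e^{\rho/2},\qquad\sum_kg_k^2e^{-\rho_{k-1}/2}\le2e^{\rho/2}.$$

By the Cauchy–Schwarz inequality, $\langle x,g\rangle\le2\|g\|$. For $z=3g/\|g\|$, we obtain

$$\langle x-z,F(x)\rangle\ge\|g\|>0.$$

Thus (2) holds with the weakly compact convex set $D=Z=\{z\in K\mid\|z\|\le3\}$. Yet the first coordinate of $F(x)$ is always $-1$, so the GCP has no solution.

## References

1. KARAMARDIAN, S., *Generalized Complementarity Problem*, Journal of Optimization Theory and Applications, Vol. 8, No. 3, 1971.
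2. ALLEN, G., *Variational Inequalities, Complementarity Problems, and Duality Theorems*, Journal of Mathematical Analysis and Applications, Vol. 58, 1977.
3. FAN, K., *Some Properties of Convex Sets Related to Fixed Point Theorems*, Mathematische Annalen, Vol. 266, 1984.
4. BREZIS, H., *Équations et Inéquations Non Linéaires dans les Espaces Vectoriels en Dualité*, Annales de l'Institut Fourier, Vol. 18, 1968.
5. BREZIS, H., NIRENBERG, L., and STAMPACCHIA, G., *A Remark on Ky Fan's Minimax Principle*, Bollettino della Unione Matematica Italiana, Vol. 6, 1972.
6. KALMOUN, E. M., *On Ky Fan's Minimax Inequalities, Mixed Equilibrium Problems and Hemivariational Inequalities*, Journal of Inequalities in Pure and Applied Mathematics, Vol. 2, No. 1, Article 12, 2001.
7. STECK, D., *Brezis Pseudomonotonicity Is Strictly Weaker than Ky-Fan Hemicontinuity*, arXiv:1810.03995, 2018.
8. SHINBROT, M., *A Fixed Point Theorem, and Some Applications*, Archive for Rational Mechanics and Analysis, Vol. 17, 1964.
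9. FRASCA, M., and VILLANI, A., *A Property of Infinite-Dimensional Hilbert Spaces*, Journal of Mathematical Analysis and Applications, Vol. 139, 1989.
10. RICCERI, B., *Un Théorème d'Existence pour les Inéquations Variationnelles*, Comptes Rendus de l'Académie des Sciences de Paris, Série I, Vol. 301, 1985.
11. RICCERI, B., *A Survey of Certain Problems in Analysis and Their Status*, Libertas Mathematica (New Series), Vol. 33, No. 1, 2013.
12. FAN, K., *A Minimax Inequality and Applications*, Inequalities III, Edited by O. Shisha, Academic Press, New York, 1972.
13. MAZUR, S., and ORLICZ, W., *Sur les Espaces Métriques Linéaires, II*, Studia Mathematica, Vol. 13, 1953.
14. ROBINSON, S. M., *Normal Maps Induced by Linear Transformations*, Mathematics of Operations Research, Vol. 17, 1992.
15. BUCUR, D., *Weak Semi-Continuity of the Duality Product in Sobolev Spaces*, Potential Analysis, Vol. 25, 2006.
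16. HARDER, F., and WACHSMUTH, G., *The Limiting Normal Cone of a Complementarity Set in Sobolev Spaces*, Optimization, Vol. 67, 2018.
17. ZARANTONELLO, E. H., *Projections on Convex Sets in Hilbert Space and Spectral Theory*, Contributions to Nonlinear Functional Analysis, Academic Press, New York, 1971.
18. PALEY, R. E. A. C., *A Remarkable Series of Orthogonal Functions, I*, Proceedings of the London Mathematical Society, Vol. 34, 1932.
19. CIORANESCU, D., and MURAT, F., *A Strange Term Coming from Nowhere*, Topics in the Mathematical Modelling of Composite Materials, Birkhäuser, Boston, 1997.
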